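\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\wAcl}{\widetilde A_{\mathrm{cl}}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{On the First-Order Robustness of Data-Driven Controllers to Gaussian
Perturbations:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anguluri, Al Makdah, Katewa and Pasqualetti gave lower and upper bounds on
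the probability that independent Gaussian errors in the training data
destabilize a data-driven feedback loop. Their bounds concern the first-order
model of the perturbed loop, when the nominal loop is stable and
diagonalizable. This note gives a short, self-contained proof. In place of a
matrix concentration theorem we use one induction, whose step consists of a
scalar integration by parts and a block matrix multiplication. The original
upper bound needs a correction: its condition number must be that of an
eigenvector matrix of the nominal loop, and we show by example that the bound
is false as printed. We prove the lower bound unchanged, and the corrected
upper bound with the state dimension replaced by the rank of the input matrix.
\end{abstract}

\section{Introduction}
A feedback gain computed from experiments, as in \citet{DT19}, inherits the
errors in the recorded data. \citet{AAKP19} studied this effect by linearizing
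the map from the data to the gain. Their main result (Theorem~2 in their
paper) bounds the probability that the resulting closed-loop matrix is
unstable, when the errors are independent and Gaussian and the nominal loop is
stable and diagonalizable. The lower bound is elementary. The difficulty of
the upper bound lies in a quoted tail estimate for Gaussian matrices
\citep[Theorem~4.1.1]{Tropp15}, which rests on Lieb's concavity theorem.
Estimates of this kind also follow from the Golden--Thompson inequality
\citep{Oliveira10}, or from the noncommutative Khintchine inequality of
\citet{LP86}. The latter has proofs by expansion over pairings
\citep{Buchholz01,BC23} and by operators on Fock spaces \citep{BKNPW26}. The
simplest proof that we know combines integration by parts with trace
inequalities for symmetric matrices
\citep{Tropp18,vH17,BSS26}.

In this note we prove the stability bounds, in the same setting, without
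quoting any result on random matrices. The idea is to strengthen the induction
hypothesis. We bound the expected product of \emph{different} Gaussian
matrices, of arbitrary sizes, instead of the expected trace of a power of one
symmetric matrix. Integration by parts turns such a product into shorter
products of the same kind, so no factors have to be reordered and no pairings
have to be tracked. Remark~\ref{rem:comparison} compares this argument with
the earlier ones and identifies what is borrowed from them.

One symbol in the original statement has to be changed. \citet{AAKP19} define
$\kappa$ as the condition number of the nominal closed-loop matrix. Their
proof, however, applies the Bauer--Fike theorem, which requires the condition
number of an eigenvector matrix. We prove the theorem with this second meaning
of $\kappa$, and Section~\ref{sec:example} shows that the upper bound fails
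with the first.

Our notation is as follows. The symbols $\|\cdot\|$, $\rho(\cdot)$ and
$\tr(\cdot)$ stand for the spectral norm, the spectral radius and the trace.
The matrix $I_d\otimes G$ is block diagonal with $d$ copies of $G$. We write
$\Q(s)=\bP[g\ge s]$ for $g\sim\mathcal N(0,1)$, and
$(2k-1)!!=(2k)!/(2^k k!)$ for integers $k\ge0$. An empty product of matrices
is the identity.

\section{Problem Setup}\label{sec:setup}
We recall the model of \citet{AAKP19}. The plant is
\begin{align*}
  x(t+1)=Ax(t)+Bu(t),\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m}.
\end{align*}
An algorithm $F$ receives recorded inputs $U$ and recorded state samples $X$,
and returns the gain $K=F(U,X)$ of the feedback $u=Kx$. The nominal
closed-loop matrix is $\Acl=A+BK$. Errors $z_1,\dots,z_d$ are now added to $d$
fixed entries of $X$. The standing assumptions are these.
\begin{itemize}
\item[(A1)] The nominal loop is stable: $\rho(\Acl)<1$.
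\item[(A2)] There are complex matrices $V$ and $\Lambda$, with $\Lambda$
  diagonal, such that $\Acl=V\Lambda V^{-1}$.
\item[(A3)] The map $F(U,\cdot)$ is differentiable at $X$. Its partial
  derivative with respect to the $i$-th corrupted entry is denoted by
  $J_i\in\R^{m\times n}$.
\item[(A4)] The errors are $z_i=\sigma_i g_i$, where $\sigma_i>0$ and
  $g_1,\dots,g_d$ are independent $\mathcal N(0,1)$ variables.
\end{itemize}
The independence in (A4) is left implicit in the original statement and is
used in both halves of its proof. As in that statement, the object of study is
the first-order model of the perturbed loop,
\begin{align}\label{eq:model}
  \wAcl=\Acl+\Delta,\qquad \Delta=\sum_{i=1}^d z_iBJ_i .
\end{align}
We make no claim about the Taylor remainder of $F$.

\section{Robustness results for the first-order closed loop}\label{sec:results}
We first bound expected products of Gaussian matrices, and then derive the
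bounds on $\bP[\rho(\wAcl)\ge1]$. Let $M_1,\dots,M_d$ be fixed real matrices
of a common size, not necessarily square. We call $G=\sum_i g_iM_i$
\emph{normalized} if its block row and block column,
\begin{align*}
  R=\begin{bmatrix}M_1&\cdots&M_d\end{bmatrix}
  \qquad\text{and}\qquad
  C=\begin{bmatrix}M_1\\ \vdots\\ M_d\end{bmatrix},
\end{align*}
both have norm at most one. Since $RR^\T=\E[GG^\T]$ and $C^\T C=\E[G^\T G]$,
this means that
\begin{align}\label{eq:normalized}
  \E[GG^\T]\preceq I\qquad\text{and}\qquad \E[G^\T G]\preceq I .
\end{align}
By \eqref{eq:normalized}, if $G$ is normalized then so are $G^\T$ and
$I_d\otimes G$. So is $SG$ for any fixed $S$ with $\|S\|\le1$, because
$S\,\E[GG^\T]S^\T\preceq SS^\T\preceq I$ and $G^\T S^\T SG\preceq G^\T G$.

\begin{lemma}\textbf{\emph{(Expected product of Gaussian matrices)}}
\label{lem:product}
Let $G_1,\dots,G_{2k}$ be normalized matrices of any compatible sizes, built
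from the same variables $g_1,\dots,g_d$. Then
\begin{align*}
  \bigl\|\E[G_1\cdots G_{2k}]\bigr\|\le(2k-1)!!\,.
\end{align*}
\end{lemma}

\begin{proof}
We use induction on $k$, for all sizes at once. The case $k=0$ is trivial. For
$k\ge1$, write $G_j=\sum_i g_iM_{j,i}$, with block row $R_j$ and block column
$C_j$. Scalar integration by parts gives
$\E[g_if]=\E[\partial f/\partial g_i]$ for every polynomial $f$ in
$g_1,\dots,g_d$. Expand $G_1$, and apply this identity to the entries of
$G_2\cdots G_{2k}$:
\begin{align*}
  \E[G_1\cdots G_{2k}]
  &=\sum_{j=2}^{2k}\E\Bigl[\sum_{i=1}^d
     M_{1,i}\,G_2\cdots G_{j-1}\,M_{j,i}\,G_{j+1}\cdots G_{2k}\Bigr]\\
  &=\sum_{j=2}^{2k}R_1\,\E\bigl[(I_d\otimes G_2)\cdots(I_d\otimes G_{j-1})\,
     C_j\,G_{j+1}\cdots G_{2k}\bigr].
\end{align*}
The second equality is block multiplication. If $j<2k$, regard $C_jG_{j+1}$ as
a single factor. If $j=2k$, take $C_j$ out of the expectation. In either case
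the expectation is that of a product of $2k-2$ normalized matrices. Since
$\|R_1\|\le1$ and $\|C_j\|\le1$, each of the $2k-1$ terms has norm at most
$(2k-3)!!$.
\end{proof}

Lemma~\ref{lem:product} says that a product of normalized matrices is, in
expectation, no larger than the corresponding power of a scalar
$\mathcal N(0,1)$ variable. It is the only fact about random matrices that we
need.

\begin{theorem}\textbf{\emph{(Bounds on the probability of instability)}}
\label{thm:main}
Assume (A1)--(A4), and let $\wAcl$ be the first-order model \eqref{eq:model}.
Set $\kappa=\|V\|\|V^{-1}\|$, $\mu=\tr(\Acl)$, $r=\rank(B)$, and
\begin{align*}
  \ol v&=\max\Bigl\{\Bigl\|\sum_{i=1}^d\sigma_i^2BJ_i(BJ_i)^\T\Bigr\|,\;
                   \Bigl\|\sum_{i=1}^d\sigma_i^2(BJ_i)^\T BJ_i\Bigr\|\Bigr\},
  &
  \ul v&=\sum_{i=1}^d\sigma_i^2[\tr(BJ_i)]^2 .
\end{align*}
Then
\begin{align}\label{eq:bounds}
  \Q\Bigl(\frac{n+\mu}{\sqrt{\ul v}}\Bigr)
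  +\Q\Bigl(\frac{n-\mu}{\sqrt{\ul v}}\Bigr)
  \le\bP\bigl[\rho(\wAcl)\ge1\bigr]
  \le 2r\exp\Bigl(-\frac{(1-\rho(\Acl))^2}{2\,\ol v\,\kappa^2}\Bigr).
\end{align}
The left side is read as $0$ if $\ul v=0$, and the right side as $0$ if
$\ol v=0$.
\end{theorem}

\begin{proof}
\textit{(Upper bound)} If $\ol v=0$, then $\Delta=0$ and the claim follows
from (A1). Otherwise $r\ge1$, and $G=\Delta/\sqrt{\ol v}$ is normalized. The
spectral radius is invariant under similarity and is at most the norm, so
\begin{align}\label{eq:radius}
  \rho(\wAcl)\le\|\Lambda+V^{-1}\Delta V\|
  \le\rho(\Acl)+\kappa\sqrt{\ol v}\,\|G\| .
\end{align}
Hence $\bP[\rho(\wAcl)\ge1]\le q$, where $q=\bP[\|G\|\ge s]$ and
$s=(1-\rho(\Acl))/(\kappa\sqrt{\ol v})>0$.

For $k\ge1$, the columns of $\E[(GG^\T)^k]$ lie in the range of $B$, so the
trace of this matrix is at most $r$ times its norm. Markov's inequality and
Lemma~\ref{lem:product} give
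\begin{align*}
  q\,s^{2k}\le\E\bigl[\|G\|^{2k}\bigr]\le\tr\E\bigl[(GG^\T)^k\bigr]
  \le r\,\frac{(2k)!}{2^kk!}.
\end{align*}
The inequality between the outer terms also holds for $k=0$. Multiply it by
$s^{2k}/(2k)!$ and sum over $k\ge0$ to obtain
$q\cosh(s^2)\le r\,e^{s^2/2}$. Since $\cosh(s^2)\ge e^{s^2}/2$, we conclude
that $q\le2r\,e^{-s^2/2}$.

\textit{(Lower bound)} The trace is the sum of the $n$ eigenvalues, so
$|\tr(\wAcl)|\ge n$ forces $\rho(\wAcl)\ge1$. By (A4), the variable
$\tr(\wAcl)=\mu+\sum_i z_i\tr(BJ_i)$ has law $\mathcal N(\mu,\ul v)$. For
$\ul v>0$, the two terms on the left of \eqref{eq:bounds} are therefore the
probabilities of the disjoint events $\tr(\wAcl)\le-n$ and $\tr(\wAcl)\ge n$.
\end{proof}

Since $r\le n$, Theorem~\ref{thm:main} contains Theorem~2 of \citet{AAKP19}
with $\kappa$ corrected, where the factor in front of the exponential is $2n$.
The variance parameters and the constant in the exponent are unchanged. Since
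also $r\le m$, the factor does not grow with the state dimension when the
number of inputs is fixed. The proof explains why $\ol v$ has two terms: one
controls the block rows in Lemma~\ref{lem:product}, and the other controls the
block columns.

\begin{remark}\textbf{(Relation to earlier proofs)}\label{rem:comparison}
The lower bound, and the reduction of the upper bound to a tail estimate for
$\|\Delta\|$, follow \citet{AAKP19}. Inequality \eqref{eq:radius} is the
spectral radius case of the theorem of \citet{BF60}. Summing moment bounds to
obtain a Gaussian tail is classical, and is done for matrices in
\citet[Section~4]{Tropp12}. The simplification lies in the moment bound, for
which two earlier arguments are close to ours.

The first is that of \citet[Section~7]{Tropp18}, also presented in
\citet[Theorem~3.2]{vH17} and \citet[Section~14.1.2]{BSS26}. Applied to
$\Delta$, it has four steps:
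\begin{itemize}
\item[(i)] embed $\Delta$ in a symmetric matrix $H=\sum_i g_iH_i$ of twice the
  size;
\item[(ii)] integrate by parts in $\E[\tr H^{2k}]$;
\item[(iii)] prove
  $\tr(H_iH^{\ell}H_iH^{2k-2-\ell})\le\tr(H_i^2H^{2k-2})$, by diagonalizing
  the random matrix $H$ and using a convexity inequality;
\item[(iv)] separate $\sum_iH_i^2$ from $H^{2k-2}$ by a second trace
  inequality.
\end{itemize}
We take step (ii) from this argument. Steps (i), (iii) and (iv), including the
key inequality (iii), are replaced by a block multiplication and the closure
properties noted after \eqref{eq:normalized}.

The second argument expands the moment by Wick's formula and then proves a
separate bound for an arbitrary pairing of the factors. See \citet{HT99} for
complex Gaussian coefficients, \citet{Buchholz01}, and the noncommutative
Cauchy--Schwarz inequality of \citet[Theorem~4.1]{BC23}. Estimating a sum
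$\sum_iM_iYN_i$ through a block row and a block column is the standard device
behind such inequalities, and we borrow it. Unrolling our recursion recovers
the sum over pairings, so the inequality in Lemma~\ref{lem:product} is not
claimed as new. Our contribution is the induction over all normalized
matrices, which we have not seen elsewhere. It makes both Wick's formula and
the bound for general pairings unnecessary.
\end{remark}

\begin{remark}\textbf{(Sharpness of the constants)}
Equality holds in Lemma~\ref{lem:product} when every $G_j$ is the scalar
$g_1$. The constant $2$ in the exponent of \eqref{eq:bounds} cannot be
decreased either. For $n=m=d=1$, $\Acl=0$ and $B=J_1=1$, the probability of
instability is $2\Q(1/\sigma_1)$, and its logarithm is asymptotic to
$-1/(2\sigma_1^2)$ as $\sigma_1\to0$.
\end{remark}

\section{An illustrative example}\label{sec:example}
The upper bound of \citet{AAKP19} is printed with
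$\kappa_0=\|\Acl\|\|\Acl^{-1}\|$ in place of $\kappa$. That version follows
from Theorem~\ref{thm:main} whenever $V$ can be chosen with
$\kappa\le\kappa_0$, for instance when $\Acl$ is normal and invertible. We now
show that it is false in general.

Let $\varepsilon=10^{-2}$, and consider the plant with
\begin{align*}
  A=\begin{bmatrix}1-\varepsilon&1\\0&1-2\varepsilon\end{bmatrix},
  \qquad
  B=\begin{bmatrix}0\\1\end{bmatrix}.
\end{align*}
Corrupt a single entry of the data, with $\sigma_1=2\varepsilon^2$. Let $F$ be
affine in that entry, with nominal gain $K=0$ and derivative
$J_1=\begin{bmatrix}1&0\end{bmatrix}$. Then $\Acl=A$ has two distinct
eigenvalues in $(0,1)$, so (A1)--(A4) hold. The first-order model is exact,
and
\begin{align*}
  \wAcl=\begin{bmatrix}1-\varepsilon&1\\z_1&1-2\varepsilon\end{bmatrix},
  \qquad
  \det(I-\wAcl)=2\varepsilon^2-z_1 .
\end{align*}
If $z_1\ge2\varepsilon^2$, the monic characteristic polynomial of $\wAcl$ is
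nonpositive at $1$, and so it has a root in $[1,\infty)$. Therefore
\begin{align*}
  \bP\bigl[\rho(\wAcl)\ge1\bigr]\ge\Q(1)>0.15 .
\end{align*}
On the other hand, $1-\rho(\Acl)=\varepsilon$ and $\ol v=4\varepsilon^4$.
Because $A$ is $2\times2$ and the squares of its entries sum to less than $3$,
we have $\kappa_0=\|A\|^2/\det A\le3/0.97<4$. The printed upper bound is thus
at most
\begin{align*}
  4\exp\Bigl(-\frac{\varepsilon^2}{2\cdot4\varepsilon^4\cdot16}\Bigr)
  <4e^{-78}<10^{-33},
\end{align*}
which is far below the true probability. The reason is that $A$ is well
conditioned while its eigenvectors $(1,0)$ and $(1,-\varepsilon)$ are almost
parallel.

\section{Conclusion}
We have given a self-contained proof of the bounds of \citet{AAKP19} for the
first-order model of a stable, diagonalizable closed loop under independent
Gaussian data errors. The upper bound holds with the condition number of an
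eigenvector matrix, and can fail with that of the closed-loop matrix. Its
proof reduces to the recursion for the moments of a scalar Gaussian variable,
run over all normalized matrices at once. Extending the bounds to the exact
perturbed controller would require control of the Taylor remainder of the
design algorithm, which this note does not address.

\end{document}
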